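# Worst-Case Sparse Logistic Regression under Every Biased Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery in logistic regression when the log-odds is an arbitrary polynomial of degree $d$, with $s$ terms, in $r$ out of $p$ independent binary variables. Correlation tests are known to succeed on biased inputs when the coefficients or the biases are in general position. We show what they achieve without such assumptions. For any common bias other than $1/2$, and outside finitely many scalings of each polynomial, the problem is equivalent to learning a noisy parity of size $\min\{d,\log_2 s,r/2\}$, up to one variable. The same upper bound holds for arbitrary irrational biases. With $0.614r$ in place of $r/2$, it holds for all biases other than $1/2$. Consequently, $r$-juntas can be learned in time $p^{0.49r}$, even with label noise, under every product distribution whose biases stay away from $0$, $1/2$ and $1$. For variables taking $q$ values with rationally independent probabilities, the sharp constant replacing $1/2$ is $1-1/q$.

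## 1 Introduction

We work with the following **polynomial logistic regression model**. The predictors $X_1,\dots,X_p\in\{-1,1\}$ are independent, with known biases $p_i=\Pr(X_i=1)\in(0,1)$ and means $\mu_i=2p_i-1$. The label $Y\in\{0,1\}$ satisfies

$$\Pr(Y=1\mid X=x)=\sigma(\gamma f(x)),\qquad f(x)=c+\sum_{S\in\mathcal S}\beta_S\prod_{i\in S}x_i. \tag{1}$$

Here $\sigma(t)=e^t/(1+e^t)$, and $\gamma>0$ is a scaling parameter. The polynomial $f$ has degree at most $d$ and at most $s$ non-constant terms. It depends on at most $r$ variables, which form its *weak support*. Once the weak support is known, fitting the model no longer involves $p$.

Shanmugam, Kocaoglu, Dimakis and Sanghavi [1] found that bias and non-linearity together make relevant variables visible. They take a quadratic $f$ with a *unique sign property*, a general position condition on its coefficients. When the biases avoid $1/2$, every relevant variable is then correlated with $Y$, for all but finitely many $\gamma\in[0,1]$.

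This leaves open how much of the effect is due to general position. On unbiased inputs, (1) includes a noisy parity of all $r$ variables, and no fewer than $r$ of them carry information about $Y$. We show that bias and non-linearity rule this out for every polynomial, by a constant fraction of $r$.

### 1.1 Our Contributions

**Analysis:** Suppose that no bias equals $1/2$. For every non-constant $f$ and all but finitely many $\gamma$, the label is correlated with a set of at most

$$\min\{d,\ \log_2(s+1),\ 0.614r+1\}$$

variables. The last term improves to $r/2+1$ if the biases are all equal, all irrational, or all fractions with odd denominators. If the coefficients and biases are rational, no rational $\gamma$ is exceptional.

**Algorithm:** Support recovery reduces to learning noisy parities of this size. For Boolean juntas, we also prove that a correlation of size $2^{-O(r)}$ exists, uniformly over all biases bounded away from $0$, $1/2$ and $1$. This gives running time $p^{0.49r}$ for large $r$, and $p^{0.40r}$ for equal biases. The best earlier bound we know for these distributions is about $p^{0.79r}$.

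**Optimality:** At every common bias and every $\gamma$, the model contains noisy parity of size $\min\{d,\lfloor\log_2s\rfloor,\lfloor r/2\rfloor\}$. All three terms are therefore sharp for equal biases. We do not know whether $0.614$ can be lowered to $1/2$ for every mixture of rational biases.

### 1.2 Related Work

Mossel, O'Donnell and Servedio [2] learn noiseless juntas under the uniform distribution in time about $p^{0.70r}$. Valiant [3] improved this to $p^{0.60r}$, and learned noisy parities of size $r$ in time about $p^{0.79r}$; see also [4]. Feldman et al. [5] reduce noisy juntas to noisy parities, and we use their projection technique.

Earlier uses of bias for general juntas avoid the worst-case distribution. They exclude a null set of biases [2], perturb the biases [6], or sample from several distributions [7, 8]. The closest is Arpe and Mossel [7], who count roots of the derivative of $\mathbb E[h]$ as a polynomial in a common bias. Applying Galois conjugation to their polynomial gives the bound $\lceil r/2\rceil$ for Boolean $h$ at a common irrational bias. That argument does not cover unequal biases. Nor does it cover the three-valued functions arising from (1), whose polynomial can vanish identically.

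On unbiased inputs, the quantity we study is one more than the order of correlation immunity. Fon-Der-Flaass [9] bounded it by $2r/3$ for unbalanced Boolean functions. Joshi, Misiakiewicz and Srebro [10] show that such quantities govern statistical query complexity.

Our convexity arguments are modelled on Kempf's optimal destabilizing directions [11]. The main step for non-binary variables is a case of the tensor product theorem of Faltings and Wüstholz [12], which we prove directly in the manner of Totaro [13]. The $\log_2(s+1)$ term uses a known fact from polynomial identity testing (see [14]). The hard instances use von Neumann's coin [15].

## 2 Problem Statement

A *correlation test* on a non-empty set $T$ estimates $\mathbb E[Y\prod_{i\in T}(X_i-\mu_i)]$. Running all tests with $|T|\le\ell$ takes about $p^\ell$ time.

**Definition 1.** The *order* $\operatorname{ord}(g)$ of a non-constant function $g$ is the least $|T|$ for which $\mathbb E[g(X)\mid X_T]$ is not constant.

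For binary variables, this is the least size of a non-empty $T$ with $\mathbb E[g(X)\prod_{i\in T}(X_i-\mu_i)]\ne0$.

**Problem 1.** *If the polynomial and the biases are chosen adversarially, subject to $p_i\ne1/2$, how large can the order of $\sigma(\gamma f)$ be? How fast can the weak support be found?*

Our benchmark is *noisy parity* of size $\ell$ and advantage $\alpha$. One observes pairs $(U,\xi\prod_{i\in T}U_i)$, where $U$ is uniform on $\{-1,1\}^p$, $|T|=\ell$, and $\xi$ is an independent sign with mean $\alpha$. The task is to find $T$. Let $\mathsf T(p,\ell,\alpha)$ be the running time of any algorithm that succeeds with probability $2/3$ for sizes at most $\ell$ and advantages at least $\alpha$.

For fixed $\eta>0$ and every sufficiently large constant $\ell$, one can take

$$\mathsf T(p,\ell,\alpha)=\tilde O\big(p^{(\omega+\eta)\ell/3}\big)\operatorname{poly}(1/\alpha), \tag{2}$$

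where $\omega<2.373$ is the matrix multiplication exponent ([3] and [4, Corollary 2.4]).

## 3 Simple Examples: What Bias and Non-linearity Can Do

Non-linearity alone does not help. If $f$ is a parity of $r$ unbiased variables, then $\sigma(\gamma f)$ is an affine function of $f$ and has order $r$.

Bias alone does not help either. For any biases, the function $\frac12+2^{-r-1}\prod_{i\le r}(x_i-\mu_i)$ has order $r$. It equals $\sigma(f)$ for some polynomial $f$, so exceptional scalings cannot be avoided.

Even together they do not always give order one. Take equal biases and $f=\frac14(x_1-x_2)(x_3-x_4)$. Since $f\in\{-1,0,1\}$, we have $\sigma(\gamma f)=\frac12+\frac12\tanh(\gamma/2)f$. No single variable is correlated with $Y$, at any bias or scaling.

### 3.1 Key Idea: Non-linearity turns the question into one about integers

For $v>0$, let $h_v=\mathbf 1\{f=v\}-\mathbf 1\{f=-v\}$. Then

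$$\sigma(\gamma f)=\tfrac12+\tfrac12\sum_{v>0}\tanh(\gamma v/2)\,h_v. \tag{3}$$

A test that fails for infinitely many $\gamma$ must fail on each $h_v$ separately. This is the mechanism of [1], where the unique sign property then gives a level set an explicit form. We use only the fact that $h_v$ takes small integer values.

An integer function of one bit with bias $a/N$ has mean zero only if it is a multiple of $(N-a,-a)$. Unless the coin is fair, each coordinate in which a function has mean zero therefore forces its values to grow. Averaging over a coordinate, on the other hand, costs a denominator $N$. These two effects balance at about half of the coordinates.

When the denominators differ, a few large ones can pay for many small ones. We remove this obstacle by optimizing over random sets of coordinates. Real biases are then handled by rational approximation.

## 4 Algorithms

For a set $W$, an assignment $y\in\{-1,1\}^W$ and a non-empty set $T$ disjoint from $W$, put

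$$\rho_{y,T}=\mathbb E\Big[Y\,\mathbf 1\{X_W=y\}\prod_{i\in T}(X_i-\mu_i)\Big].$$

Write $\hat\rho_{y,T}$ for the corresponding average over $n$ samples. Call the model *$(\ell,\varepsilon)$-visible* if, for every proper subset $W$ of the weak support, some $y$ and $T$ with $|T|\le\ell$ satisfy $|\rho_{y,T}|\ge\varepsilon$.

**Algorithm 1: Growing the weak support**

1. Start with $W=\emptyset$.
2. Search for $y$ and $T$ with $|T|\le\ell$ and $|\hat\rho_{y,T}|>\varepsilon/2$.
3. If a pair is found, add $T$ to $W$ and return to Step 2. Otherwise output $W$.

Step 2 can be done exhaustively. Alternatively, it can test only the candidates produced by the following procedure.

**Algorithm 2: Search by noisy parity**

For each $y$, repeat the following $2^{O(r)}$ times, using fresh samples with $X_W=y$ and the coordinates outside $W$.

1. In each sample, independently replace each $X_i$ by $-\operatorname{sign}(\mu_i)$ with probability $|\mu_i|/(1+|\mu_i|)$. Call the result $U$, and put $V=2Y-1$.
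2. Draw uniform sign vectors $u^1,\dots,u^{r+1}$, shared by all samples of this repetition.
3. For each sample and each $j$, independently with probability $1/2$, multiply $U$ coordinatewise by $u^j$ and negate $V$.
4. Run the parity algorithm on $(U,V)$ and on $(U,-V)$, stopping at its time bound. Its outputs are the candidates.

**Proposition 1.** *Suppose the model is $(\ell,\varepsilon)$-visible, with $\ell\le r$. With $n=O(4^\ell\varepsilon^{-2}(r+\ell\log p))$, Algorithm 1 returns the weak support with probability $0.9$ in time $2^{O(r)}np^\ell$. With Algorithm 2, the time is $O(\mathsf T(p,\ell,2^{-\ell}\varepsilon)+p\log p)$, where the constant does not depend on $p$.*

The proof appears in Appendix A.6.

## 5 Analysis of Correlation Tests

### 5.1 The Boolean case

**Definition 2.** Write each rational bias in lowest terms as $p_i=a_i/N_i$, let $b_i=\max\{a_i,N_i-a_i\}$, and set

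$$\theta(p_i)=\frac{\log N_i}{\log(b_iN_i)}.$$

For irrational $p_i$, set $\theta(p_i)=1/2$. The biases *share* a prime power $m\ge2$ if $m$ divides $a_i(N_i-a_i)$ for every rational $p_i$.

We have $\theta\ge1/2$ and $\theta(1/2)=1$. Also $\theta(p_i)\to1/2$ as $N_i\to\infty$. A rational bias other than $1/2$ has $b_i\ge2$ and $N_i\le2b_i-1\le b_i^{\log_23}$. Hence every bias other than $1/2$ satisfies

$$\theta(p_i)\le\theta^*:=\frac{\log3}{\log6}=0.6131\ldots$$

**Theorem 5.1.** *Let $h:\{-1,1\}^r\to\{-1,0,1\}$ be non-constant.*

1. *For all biases, $\operatorname{ord}(h)\le1+\sum_{i=1}^r\theta(p_i)$.*
2. *If the biases share a prime power $m$, then $\operatorname{ord}(h)\le\lfloor r/2\rfloor+1$. If in addition $m\ge3$, or $h$ takes only two values, then $\operatorname{ord}(h)\le\lceil r/2\rceil$.*

**Theorem 5.2.** *Let $f$ be any polynomial as in (1), and suppose no relevant variable has bias $1/2$. Put*

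$$\ell=\min\{d,\ \lfloor\log_2(s+1)\rfloor,\ \lfloor\theta^*r\rfloor+1\}.$$

*For all but finitely many $\gamma>0$, the model is $(\ell,\varepsilon)$-visible for some $\varepsilon>0$ independent of $p$.*

*If the relevant biases share a prime power $m$, the last term of $\ell$ can be replaced by $\lfloor r/2\rfloor+1$, and by $\lceil r/2\rceil$ when $m\ge3$. If the coefficients and relevant biases are algebraic numbers, no algebraic $\gamma>0$ is exceptional.*

Both proofs are in the Appendix and follow the outline of Section 3.1.

**Note:** Irrational biases share every prime power, and fractions with odd denominators share $2$. Equal biases other than $1/2$ always share a prime power. One can take $m\ge3$ unless the common bias is $1/3$ or $2/3$.

### 5.2 Matching lower bounds

**Theorem 5.3.** *Fix $\gamma>0$ and $\ell\ge1$, and let $p\ge2\ell$ be even. Consider either of the following models:*

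1. *any common bias, with $f=\prod_{j=1}^\ell\frac12(x_{2j-1}-x_{2j})$;*
2. *any biases with $p_{2j-1}p_{2j}=1/2$ for all $j\le p/2$, with $f=\prod_{j=1}^\ell\min(x_{2j-1},x_{2j})$.*

*Then $\sigma(\gamma f)$ has order $\ell$. Moreover, each sample of a noisy parity of size $\ell$ and advantage $\tanh(\gamma/2)$ on $p/2$ variables can be converted, in time $O(p)$, into a sample of the model whose relevant pairs are indexed by that parity.*

The first model has $(d,s,r)=(\ell,2^\ell,2\ell)$. For a common bias other than $1/2$, Proposition 1 and Theorems 5.2 and 5.3 thus give reductions to and from noisy parity, with sizes that differ by at most one. The sizes coincide when $r$ is even, $s+1$ is not a power of two, and the bias is not $1/3$ or $2/3$. The second model shows that $r/2$ is also sharp for Boolean juntas, for example at the common bias $1/\sqrt2$.

**Remark:** There is an unconditional version. By [10, Theorem 5.1], for a fixed model of order $\ell$ with identically distributed discrete inputs, support recovery from $Q$ statistical queries of tolerance $\tau$ requires $Q/\tau^2=\Omega(p^\ell)$.

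### 5.3 Variables with finite support

Now let each $X_i$ take $q\ge2$ values, and let $f$ be any non-constant real function of $r$ of the variables. A test multiplies $Y$ by centered functions of the variables in $T$. The hashed test of [1] is the case $|T|=1$.

**Theorem 5.4.** *Suppose that, for each relevant variable, its $q$ probabilities are linearly independent over $\mathbb Q$. Then, for all but finitely many $\gamma>0$,*

$$\operatorname{ord}(\sigma(\gamma f))\le r-\lceil(r-1)/q\rceil.$$

*If $q$ divides $r$ and the variables are identically distributed, some $f$ attains this bound, which is then $(1-1/q)r$, for every $\gamma$.*

The hypothesis concerns each variable separately and holds for almost every distribution. Theorems 5.3 and 5.4 are proved in Appendices A.3 and A.4.

## 6 Weak Support Learning: Finite Sample Complexity Results

The threshold $\varepsilon$ in Theorem 5.2 depends on the model. For three-valued functions we can bound it uniformly over the biases.

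**Theorem 6.1.** *Let $0<\delta\le1/4$ and $\eta>0$, and put $R=\max\{2/\delta,\ 3^{1/(2\eta)}\}$. Suppose every bias lies in $[\delta,\frac12-\delta]\cup[\frac12+\delta,1-\delta]$. For each non-constant $h:\{-1,1\}^r\to\{-1,0,1\}$, there is a non-empty $T$ with*

$$|T|\le(\theta^*+\eta)r+1,\qquad\Big|\mathbb E\Big[h(X)\prod_{i\in T}(X_i-\mu_i)\Big]\Big|\ge\Big(\frac{\delta}{2R^2}\Big)^r.$$

*If the biases are equal, $\theta^*$ can be replaced by $1/2$.*

The proof appears in Appendix A.5.

**Corollary 6.2.** *Fix $\delta$ and a rate of random label noise in $[0,1/2)$. Under any such biases, the relevant variables of every Boolean $r$-junta can be found from $2^{O(r)}\log p$ samples in time $2^{O(r)}p^{0.614r+1}\log p$.*

*For every sufficiently large constant $r$, they can also be found in time $O(p^{0.49r})$, and in time $O(p^{0.40r})$ if the biases are equal.*

*Proof.* Take $\eta=0.0008$ and apply Theorem 6.1 to each non-constant restriction of the junta. Each restriction has probability at least $\delta^r$, and the noise scales all correlations by a positive constant. So the model is $(\ell,2^{-O(r)})$-visible with $\ell\le0.614r+1$, or $\ell\le0.501r+1$ for equal biases. Now apply (2) and Proposition 1, whose proof uses only that $\mathbb E[Y\mid X]$ depends on at most $r$ variables. ∎

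## 7 Conclusion

Bias and non-linearity lower the exponent of support recovery for every polynomial and every product distribution without a fair coin. For equal biases, the worst case matches noisy parity of size $\min\{d,\log_2s,r/2\}$, up to one variable. For general biases, the best coefficient of $r$ lies between $1/2$ and $\log3/\log6$. By Theorem 5.1, it can exceed $1/2$ by a fixed amount only through rational biases with bounded denominators.

## A Appendix

### A.1 Proof of Theorem 5.1

We set up notation, prove three lemmas about integer-valued functions, and then deduce the theorem.

Let $z_i=(x_i-\mu_i)/2$, which equals $1-p_i$ at $x_i=1$ and $-p_i$ at $x_i=-1$. Every $D:\{-1,1\}^k\to\mathbb R$ has a unique expansion

$$D=\sum_T\hat D(T)\prod_{i\in T}z_i.$$

Averaging over a set of coordinates deletes exactly the terms that meet it. The coefficient $\hat D(T)$ is obtained by taking differences in the coordinates of $T$ and averaging over the others. Hence $|\hat D(T)|\le2^{|T|}\|D\|_\infty$, and

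$$\sum_T|\hat D(T)|\le3^k\|D\|_\infty. \tag{4}$$

Call $T$ *active* if $\hat D(T)\ne0$. The empty set may be active. Let $M(D)$ be the least size of an active set. In the three lemmas, $D$ is non-zero and integer-valued, with $\|D\|_\infty\le B$.

**Lemma A.1.** *Suppose all biases are rational. There are a distribution on inclusion-minimal active sets $S$ and numbers $w_i\ge0$ such that*

$$\Pr(i\in S)\le\theta(p_i)+w_i\ \text{ for all }i,\qquad\sum_iw_i\le\frac{\log B}{\log K}.$$

*Here $K=\min\{b_iN_i:p_i\ne1/2\}\ge6$, with $K=\infty$ if there is no such $i$.*

*Proof.* For a distribution on minimal active sets, write $u_i=\Pr(i\in S)$ and $w_i=\max\{u_i-\theta(p_i),0\}$. Choose the distribution that minimizes $\sum_iw_i^2$, and let $J=\{i:w_i>0\}$. The set $J$ contains no fair coin, since $\theta(1/2)=1$.

Fix a set $S$ of positive probability. The objective is differentiable in $u$, with gradient $2w$, and moving mass away from $S$ cannot decrease it. So $S$ minimizes $\sum_{i\in S}w_i$ among minimal active sets, and hence among all active sets. In particular, no active $T$ has $T\cap J\subsetneq S\cap J$.

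Average $D$ over the coordinates in $J\setminus S$. Every surviving term has $T\cap J=S\cap J$, and the term $T=S$ survives. Therefore

$$\Big(\prod_{i\in J\setminus S}N_i\Big)\,\mathbb E_{J\setminus S}D=t\prod_{i\in J\cap S}(N_iz_i),$$

where $t$ is a non-zero function of the coordinates outside $J$. Fix those coordinates so that $t\ne0$.

The left side is integer-valued and bounded by $B\prod_{i\in J\setminus S}N_i$. Each $N_iz_i$ takes the coprime values $N_i-a_i$ and $-a_i$. The values of their product thus have greatest common divisor $1$, so $t$ is an integer. Comparing largest absolute values gives

$$\prod_{i\in J\cap S}b_i\le B\prod_{i\in J\setminus S}N_i.$$

Take logarithms and average over $S$:

$$\log B\ge\sum_{i\in J}\big(u_i\log b_i-(1-u_i)\log N_i\big)=\sum_{i\in J}w_i\log(b_iN_i).$$

Since $b_iN_i\ge K$ on $J$, the lemma follows. ∎

**Lemma A.2.** *Let the biases be arbitrary, and let $R>0$ satisfy $1/R<\min\{p_i,1-p_i\}$ for all $i$. There are reduced fractions $p_i'=a_i/N_i\in(0,1)$ with $|N_ip_i-a_i|\le1/R$ such that*

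$$\sum_T|\hat D(T)|\,R^{-2|T|}\ge R^{-2\Theta},\qquad\Theta=\sum_i\theta(p_i')+\frac{\log B}{\log K}. \tag{5}$$

*Here $\hat D$ refers to the true biases $p_i$, while $K$ is computed from the $p_i'$.*

*Proof.* Give $\mathbb R^2$ the norm

$$\|(N,a)\|_i=\max\{|N|/R,\ R\,|Np_i-a|\}.$$

Its unit ball has area $4$. By Minkowski's second theorem, the two successive minima of $\mathbb Z^2$ have product at most $1$. Thus a shortest non-zero vector $(N_i,a_i)$ has norm $\lambda_i\le1$, and some linearly independent integer vector $(N_i^*,a_i^*)$ has norm at most $1/\lambda_i$.

The shortest vector is primitive. It has $N_i\ne0$, since otherwise its norm would be at least $R>1$. Take $N_i>0$. Then $1/R\le\lambda_i\le1$, and $p_i'=a_i/N_i$ is within $1/R$ of $p_i$, so it lies in $(0,1)$.

For a function $v$ of one bit, define

$$\Lambda_{N,a}v=a\,v(1)+(N-a)\,v(-1).$$

This functional sends $1$ to $N$ and $z_i$ to $a-Np_i$. So

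$$|\Lambda_{N,a}1|\le R\,\|(N,a)\|_i,\qquad|\Lambda_{N,a}z_i|\le R^{-1}\|(N,a)\|_i.$$

Let $S$ be a minimal active set of $D$ *for the biases $p'$*. Apply $\Lambda_{N_i,a_i}$ in each coordinate $i\notin S$. This is $N_i$ times averaging under $p_i'$. By minimality, the result is a non-zero multiple of $\prod_{i\in S}z_i'$, where $z_i'$ is centered for $p_i'$.

Next apply $\Lambda_{N_i^*,a_i^*}$ in each coordinate $i\in S$. It sends $z_i'$ to $a_i^*-N_i^*p_i'$, which is non-zero by linear independence. All the functionals have integer coefficients, so the outcome is a non-zero integer. Computing it instead from the expansion of $D$ for the true biases gives

$$1\le\prod_{i\notin S}\lambda_i\prod_{i\in S}\lambda_i^{-1}\cdot\sum_T|\hat D(T)|\,R^{k-2|T|}. \tag{6}$$

Take the geometric mean of (6) over the distribution that Lemma A.1 provides for $p'$. The prefactor becomes $\prod_i(1/\lambda_i)^{2u_i-1}$. We have $1\le1/\lambda_i\le R$. Also $2u_i-1\le2(\theta(p_i')+w_i)-1$, and the right side is non-negative. So the prefactor is at most $R^{2\Theta-k}$, which proves (5). ∎

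By (4), the left side of (5) is at most $3^kB\,R^{-2M(D)}$. Now let $R\to\infty$. If $p_i$ is rational, then $p_i'=p_i$ once $R$ exceeds its denominator. If $p_i$ is irrational, then $N_i\to\infty$ and $\theta(p_i')\to1/2$. Hence

$$M(D)\le\sum_i\theta(p_i)+\log_6B. \tag{7}$$

If all biases are irrational, then also $K\to\infty$. In that case, whatever the value of $B$,

$$M(D)\le k/2. \tag{8}$$

**Lemma A.3.** *Suppose the biases share a prime power $m$. Then $M(D)\le k/2$ if $B<m$, and $M(D)\le(k+1)/2$ if $B=m$.*

*Proof.* First assume that all biases are rational. Write $m=\pi^e$ with $\pi$ prime, and let $\nu$ be the $\pi$-adic valuation. The numbers $a_i$ and $N_i-a_i$ are coprime. After negating some variables, we may therefore assume that the odds $o_i=a_i/(N_i-a_i)$ all satisfy $\nu(o_i)\ge e$.

Identify a point with its set of $+1$ coordinates. The quantity $G(x)=D(x)\prod_{i\in x}o_i$ is proportional to $D(x)\Pr(X=x)$. Let $Z$ be the set of points minimizing $\nu(G(x))$, where $\nu(0)=\infty$. Choose $x\subseteq y$ in $Z$, with $x$ minimal in $Z$ and $y$ maximal in $Z$. Since $\nu(G(x))=\nu(G(y))$,

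$$e\,|y\setminus x|\le\nu(D(x))-\nu(D(y))\le\log_\pi B.$$

So $|y\setminus x|=0$ if $B<m$, and $|y\setminus x|\le1$ if $B=m$.

The subcube of subsets of $x$ contains exactly one point of $Z$. A sum with a unique term of least valuation is non-zero, so $D$ has non-zero conditional mean on this subcube. The subcube fixes $k-|x|$ coordinates, which gives $M(D)\le k-|x|$. In the same way, the subcube of supersets of $y$ gives $M(D)\le|y|$. Adding the two bounds yields $2M(D)\le k+|y\setminus x|$.

In general, fix the coordinates with irrational bias so that $D$ remains non-zero. The case above gives a set $S$ of rational coordinates that is active for this restriction. The coefficient of $\prod_{i\in S}z_i$ in the expansion over the rational coordinates is then a non-zero, rational-valued function of the irrational coordinates. Clear its denominators and apply (8) to obtain an active set $S'$ containing at most half of those coordinates. The set $S\cup S'$ is active for $D$ and has the required size. ∎

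*Proof of Theorem 5.1.* Choose a variable $j$ on which $h$ depends, and put

$$D=h|_{x_j=1}-h|_{x_j=-1}. \tag{9}$$

This is a non-zero integer function of $k=r-1$ variables, with $B=2$. It satisfies $\hat D(T)=\hat h(T\cup\{j\})$, so $\operatorname{ord}(h)\le M(D)+1$.

Part 1 follows from (7), because $\log_62<1/2\le\theta(p_j)$. Part 2 follows from Lemma A.3. If $h$ takes two values, an affine change makes them $0$ and $1$, and then $B=1$. ∎

### A.2 Proof of Theorem 5.2

**Lemma A.4.** *Let $\Lambda$ be a linear functional on real functions of the relevant variables. Suppose $\Lambda1=0$ and $\Lambda h_v\ne0$ for some $v$. Then $\phi(\gamma)=\Lambda\,\sigma(\gamma f)$ has finitely many positive zeros. If the values of $f$ and the coefficients of $\Lambda$ are algebraic, none of these zeros is algebraic.*

*Proof.* By (3), $2\phi(\gamma)=\sum_v\tanh(\gamma v/2)\,\Lambda h_v$. As $\gamma\to\infty$,

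$$\tanh(\gamma v/2)=1-(2+o(1))e^{-\gamma v}.$$

If $\sum_v\Lambda h_v\ne0$, then $\phi$ has a non-zero limit. Otherwise $\phi(\gamma)\sim-e^{-\gamma v_0}\Lambda h_{v_0}$, where $v_0$ is the least $v$ with $\Lambda h_v\ne0$. In both cases $\phi$ has no large zeros. It is analytic on $\mathbb R$, so it has finitely many positive zeros.

In the algebraic case, multiply $\phi$ by $\prod_v(1+e^{-\gamma v})$. The result has the form $\sum_jc_je^{-\gamma\alpha_j}$, with distinct algebraic $\alpha_j$ and algebraic $c_j$ that are not all zero. The Lindemann–Weierstrass theorem states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So the sum is non-zero at every algebraic $\gamma>0$. ∎

**Lemma A.5** (see [14]). *A non-zero multilinear polynomial $P$ with $t$ monomials vanishes with multiplicity at most $\log_2t$ at any point with no zero coordinate.*

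*Proof.* This is clear for $t=1$. For $t>1$, some variable $x_i$ occurs in some but not all monomials. Write $P=P_0+x_iP_1$, with $P_0,P_1$ non-zero and free of $x_i$. If $P$ has multiplicity $L$, then $P_1=\partial_iP$ and $P_0=P-x_iP_1$ both have multiplicity at least $L-1$. One of them has at most $t/2$ monomials, and induction applies. ∎

*Proof of Theorem 5.2.* Let $f$ be non-constant. Its order is the multiplicity of $f-f(\mu)$ at $\mu$. This is at most $d$, and by Lemma A.5 it is at most $\log_2(s+1)$.

Since $f=\sum_{v>0}v\,h_v$, some non-constant $h_v$ has order at most $\operatorname{ord}(f)$. Theorem 5.1 applies to the same $h_v$, so $\operatorname{ord}(h_v)\le\ell$ for each stated version of $\ell$. Apply Lemma A.4 to the corresponding correlation test. The test is non-zero on $\sigma(\gamma f)$ outside a finite set of $\gamma$. In the algebraic case, that set contains no algebraic number.

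For each proper subset $W$ of the weak support, some assignment $y$ leaves $f$ non-constant. Restriction does not increase $d$, $s$ or $r$, and it preserves the other hypotheses. The argument above therefore gives a set $T$ with $|T|\le\ell$ and $\rho_{y,T}\ne0$. There are finitely many $W$. Take the union of their exceptional sets, and let $\varepsilon$ be the least of the resulting values $|\rho_{y,T}|$. ∎

### A.3 Proof of Theorem 5.3

In both models $f\in\{-1,0,1\}$, so $2\sigma(\gamma f)-1=\tanh(\gamma/2)f$. The factors of $f$ are independent and have mean zero. Hence $\mathbb E[f\mid X_T]=0$ unless $T$ meets all $\ell$ pairs. One variable from each pair gives a non-constant conditional mean, so the order is $\ell$.

Let $(U,V)$ be a noisy parity sample, and put $Y=(1+V)/2$. Generate each pair $(X_{2j-1},X_{2j})$ from $U_j$, using independent randomness:

1. In the first model, with common bias $p_1$, output $(1,1)$ with probability $p_1^2$ and $(-1,-1)$ with probability $(1-p_1)^2$. Otherwise output $(U_j,-U_j)$.
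2. In the second model, draw the pair from its product law conditioned on its minimum being $U_j$. Under that product law the minimum is a uniform sign.

In both cases $X$ has the required product law. Given $X$, the $U_j$ are independent. The mean $\mathbb E[U_j\mid X]$ equals $\frac12(X_{2j-1}-X_{2j})$ in the first case and $\min(X_{2j-1},X_{2j})$ in the second. Thus $\mathbb E[V\mid X]=\tanh(\gamma/2)f(X)$, with $f$ placed on the pairs of the hidden parity. This is model (1). ∎

### A.4 Proof of Theorem 5.4

**Lemma A.6.** *Under the hypothesis of Theorem 5.4, let $D$ be a non-zero, rational-valued function of $k$ relevant variables. There is a set $A$ with $|A|\ge k/q$ such that averaging $D$ over $A$ leaves a non-zero function.*

*Proof.* View $D$ as an element of $(\mathbb C^q)^{\otimes k}$. A *frame* $\mathcal B$ is a choice of basis $e_{i1},\dots,e_{iq}$ in each factor. Call a tuple $(j_1,\dots,j_k)$ active if $D$ has a non-zero coefficient on $e_{1j_1}\otimes\dots\otimes e_{kj_k}$.

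A distribution on active tuples has marginals $u_{ij}=\Pr(j_i=j)$. These arrays form a polytope $P(\mathcal B)$. Let $u(\mathcal B)$ be its point of least Euclidean norm. Only finitely many polytopes occur, so $\|u(\mathcal B)\|^2$ attains a maximum $\kappa$. Call a frame *optimal* if it attains $\kappa$.

For an optimal frame with $u=u(\mathcal B)$, define the filtrations

$$F_i^t=\operatorname{span}\{e_{ij}:u_{ij}\ge t\}.$$

Since $u$ has least norm in $P(\mathcal B)$, every active tuple satisfies $\sum_iu_{ij_i}\ge\kappa$. Equivalently,

$$D\in\sum_{t_1+\dots+t_k\ge\kappa}F_1^{t_1}\otimes\dots\otimes F_k^{t_k}. \tag{10}$$

Let $\mathcal B'$ be any frame *adapted* to these filtrations, meaning that each $F_i^t$ is spanned by basis vectors. Give each basis vector the largest $t$ for which it lies in $F_i^t$. These weights form an array $u'$ whose rows are rearrangements of the rows of $u$. By (10),

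$$\langle u',u(\mathcal B')\rangle\ge\kappa=\|u'\|^2.$$

Also $\|u(\mathcal B')\|^2\le\kappa$. The Cauchy–Schwarz inequality forces $u(\mathcal B')=u'$. So $\mathcal B'$ is optimal and defines the same filtrations.

Any two filtrations of a finite-dimensional space have a common adapted basis. Consequently, all optimal frames define the same filtrations. Field automorphisms of $\mathbb C$ fix $D$, so they map optimal frames to optimal frames and preserve each $F_i^t$. The reduced row echelon basis of $F_i^t$ is then fixed by all automorphisms, and is therefore rational.

Let $H_i$ be the hyperplane of mean-zero functions of $X_i$. By hypothesis it contains no non-zero rational vector. Choose a frame adapted both to the filtrations and to the $H_i$. In each factor, exactly one basis vector lies outside $H_i$; call it *special*. The smallest non-zero $F_i^t$ has a rational basis, so it is not contained in $H_i$, and it must contain the special vector. That vector therefore has the largest weight in its row. This weight is at least $1/q$, since each row sums to $1$.

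The weights are the marginals of a distribution on active tuples. So some active tuple uses the special vectors on a set $A$ with $|A|\ge k/q$. Averaging over $A$ deletes every term that is not special throughout $A$. The remaining terms stay linearly independent, and at least one has a non-zero coefficient. ∎

*Proof of Theorem 5.4.* Choose a non-constant $h_v$. Let $D\ne0$ be the difference of two of its restrictions in a single variable $j$. Lemma A.6 gives a set $A$ with $j\notin A$ and $|A|\ge(r-1)/q$ such that the average of $h_v$ over $A$ is not constant. Let $\Lambda g$ be the difference of the values of $\mathbb E_Ag$ at two points where $\mathbb E_Ah_v$ differs. Lemma A.4, which does not depend on the alphabet, now gives the upper bound.

For sharpness, label the values $1,\dots,q$ and split the variables into blocks of size $q$. On each block, take the determinant of the matrix $(\mathbf 1\{x_i=j\})_{i,j}$. Let $f$ be the product of these determinants. Then $f$ is non-constant with values in $\{-1,0,1\}$, so $\sigma(\gamma f)$ is affine in $f$.

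Averaging over two variables of one block makes two rows equal and gives zero. Hence $\mathbb E[f\mid X_T]=0$ unless $T$ contains at least $q-1$ variables from every block. ∎

### A.5 Proof of Theorem 6.1

Take $D$ as in (9) and apply Lemma A.2 with the stated $R$. Each $p_i'$ is within $\delta/2$ of $p_i$, so it differs from $1/2$. Thus

$$\Theta\le\theta^*(r-1)+\log_62\le\theta^*r.$$

With $\vartheta=\theta^*$, this gives

$$\sum_T|\hat D(T)|\,R^{-2|T|}\ge R^{-2\vartheta r}. \tag{11}$$

If the biases are equal, make the same choices in every coordinate in the proof of Lemma A.2. The equal fractions $p_i'\ne1/2$ share a prime power. By Lemma A.3, there is a minimal active set $S$ for $p'$ with $|S|\le(k+1)/2$. For this $S$, the prefactor in (6) is $\lambda_1^{k-2|S|}\le R$. Since $k+1=r$, we obtain (11) with $\vartheta=1/2$.

By (4) and $R^{2\eta}\ge3$, the sets with $|T|>(\vartheta+\eta)r$ contribute at most

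$$2\cdot3^{r-1}R^{-2(\vartheta+\eta)r}\le\tfrac23R^{-2\vartheta r}$$

to (11). At most $2^{r-1}$ sets remain. So some $T$ with $|T|\le(\vartheta+\eta)r$ satisfies

$$|\hat D(T)|\ge\tfrac13\,2^{1-r}R^{-2\vartheta r}\ge(2R^2)^{-r},$$

where the last step uses $R\ge8$. The correlation of $h$ on $T\cup\{j\}$ equals $\hat D(T)\prod_{i\in T\cup\{j\}}2p_i(1-p_i)$. Each factor of the product lies in $[\delta,1]$, which gives the stated bound. ∎

### A.6 Proof of Proposition 1

There are at most $3^r$ pairs $(W,y)$ with $W$ inside the weak support, and at most $p^\ell$ sets $T$. Each statistic averages terms bounded by $2^\ell$. By Hoeffding's inequality, with probability $0.99$ all of these estimates have error below $\varepsilon/2$.

If $T$ contains an irrelevant variable, then $\rho_{y,T}=0$. So only relevant variables are ever added. By visibility, exhaustive search adds a variable in every round until the weak support is complete. This proves the first claim.

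For Algorithm 2, fix $y$ and $T$ with $|T|\le\ell$ and $|\rho_{y,T}|\ge\varepsilon$, and condition on $X_W=y$. After Step 1, $U$ is uniform and

$$\mathbb E[U_i\mid X]=\frac{X_i-\mu_i}{1+|\mu_i|}.$$

Write $\chi_S(U)=\prod_{i\in S}U_i$ and $c_S=\mathbb E[V\chi_S(U)]$. Then $|c_T|\ge2^{-\ell}\varepsilon$, and at most $2^r$ of the $c_S$ are non-zero.

Step 3 keeps $U$ uniform and multiplies $c_S$ by $\prod_j\frac12(1-\chi_S(u^j))$, which is $0$ or $1$. The empty set is always removed. Each non-empty set is kept with probability $2^{-r-1}$, and these events are pairwise independent. Hence, with probability at least $2^{-r-2}$, the only non-zero coefficient left is $c_T$.

In that event $\mathbb E[V\mid U]=c_T\chi_T(U)$. One of $(U,V)$ and $(U,-V)$ is then exactly a noisy parity on $T$, with advantage at least $2^{-\ell}\varepsilon$. With $2^{O(r)}$ repetitions, $T$ appears among the candidates except with probability $1/(100r)$. A union bound over the at most $r$ productive rounds proves correctness. The number of solver calls and the overhead of conditioning on $X_W=y$ do not depend on $p$, which gives the time bound. ∎
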